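# Topologically Forced Spectral Collapse: Sharp Bounds for Piecewise Continuous Learning of Linear Tasks in Narrow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Singular value clipping aims to preserve plasticity by keeping every weight matrix well conditioned. We determine how much of the spectrum can be protected by a learner that fits all linear teachers $\mathbb R^d\to\mathbb R^K$ of norm at most one, with uniform error below one. Consider a feedforward network with monotone activations and no skip connections, whose largest width, counting input and output, is $r<d+K$. If the learner is continuous on each of $N$ sets covering the tasks, then on some task at least $\lfloor(d+K-r)/N\rfloor$ singular values of its weight matrices are zero. ReLU and linear networks of constant hidden width at least $\min(d,K)$ attain this bound for every $N$ and every depth. For continuous learners we locate the collapse in a single layer. When all widths are equal, an entire weight matrix must vanish on some task. All of these bounds concern the worst task.

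## 1 Introduction

A network trained on a changing stream of tasks must remain able to fit the next one. Several methods pursue this by constraining the weights, through fixed norms (Lyle et al., 2024) or approximate orthogonality (Chung et al., 2024).

Kastner, De La Vega and Farahmand (2026) trace plasticity loss to small singular values. For a normalized two-layer linear network, and a task that needs its weakest directions, they prove an adaptation time at least logarithmic in the smaller condition number. Their method, SingularClip, periodically moves every singular value into $[1/c,c]$. This controls the spectrum at the moment of clipping. One would like to control it throughout training, or by a continuous operation such as the Newton–Schulz variant they discuss, while still learning every task.

In this work we find the limit of such improvements, already for linear tasks. Let $m=d+K-r$, where $r<d+K$ is the largest width of a feedforward network with monotone activations.

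- A learner with $N$ continuous branches and error below one loses at least $\lfloor m/N\rfloor$ singular values on some task. An algorithm that ends with an exact clip therefore needs $m+1$ branches. Both counts are attained.
- A continuous learner loses at least $m$ singular values in one layer, however deep the network is.
- Under continuous training from any fixed state, this collapse occurs along the way to some task, unless some task is not learned. Clipping at the task boundary does not prevent it.

Section 2 defines the setting, and Section 3 describes the obstruction. Section 4 states the lower bounds and Section 5 the matching constructions. Section 6 applies them to SingularClip, and Section 7 covers related work. Proofs are in the appendices.

## 2 Networks, Tasks and Learners

**Networks.** Fix $L\ge2$ and widths $n_0=d,n_1,\dots,n_L=K$. The network computes
$$h_0=v,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\varphi_l(z_l),\qquad f_\theta(v)=z_L .$$
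Each $\varphi_l$ is a finite composition of maps of $\mathbb R^{n_l}$, jointly continuous in their inputs and in any trainable parameters. Each of these maps either acts coordinatewise or is *monotone*, meaning that for all parameter values
$$\langle\varphi(z)-\varphi(z'),z-z'\rangle>0\quad\text{whenever }\varphi(z)\ne\varphi(z').$$
ReLU, tanh and softplus are monotone. So are LayerNorm and RMSNorm with a positive stabilizer, which are gradients of strictly convex functions of the centered and the raw input, respectively. GELU and trainable gains are coordinatewise.

A hidden layer is monotone if all its maps are. The *effective width* $r$ is the largest of $n_0,\dots,n_L$, where a non-monotone hidden layer counts as $n_l+1$. The total number of zero singular values is
$$\operatorname{def}(\theta)=\sum_{l=1}^L\big(\min(n_{l-1},n_l)-\operatorname{rank}W_l\big).$$

**Tasks.** Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The task set and the error are
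$$\mathcal T=\{M\in\mathbb R^{K\times d}:\|M\|\le1\},\qquad \operatorname{err}(\theta,M)=\max_{|v|=1}|f_\theta(v)-Mv|.$$

**Learners.** A learner is a map $M\mapsto\theta(M)$ on $\mathcal T$, and its error is $\sup_M\operatorname{err}(\theta(M),M)$. It has *$N$ branches* if $\mathcal T$ is a union of $N$ sets such that its restriction to each is continuous. The sets are arbitrary.

Suppose the network and loss are $C^1$, the labels depend continuously on $M$, and the random seed is fixed. Then a fixed number of steps of SGD or Adam is a continuous learner. Weight decay, scheduled resets, upper clipping and polynomial approximations to clipping preserve continuity. Exact lower clipping and finite-batch ReLU gradients can break it.

## 3 Topologically Forced Collapse

A determinant gives the simplest obstruction. A square linear network cannot move between teachers of opposite orientation unless some layer becomes singular. This accounts for only one singular value, and the argument stops working once the hidden layers have a spare neuron. One might also hope to spread any necessary loss of rank over many layers.

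We replace the determinant by an invariant of the difference between the network's states on inputs $v$ and $-v$. The invariant is zero at the input and nonzero at the output. Biases cancel in the difference, and neither monotone activations nor matrices of constant rank change the invariant. It therefore vanishes over any set of tasks where the learner is continuous and the ranks are constant. We show that covering all tasks takes at least $d+K-r+1$ such sets. A learner can obtain them only by branching or by changing rank.

## 4 Theoretical Analysis of Forced Collapse

**Theorem 4.1.** *Let $m=d+K-r\ge1$. Every learner with $N$ branches and error less than $1$ has a task $M$ with*
$$\operatorname{def}(\theta(M))\ge\lfloor m/N\rfloor .$$

The error threshold cannot be raised. A ReLU network with fixed full-rank weights and a very negative first bias can output zero, and then has error exactly $1$.

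For continuous learners we can say where the collapse occurs.

**Definition 4.2.** Layer $l$ is *admissible* if $n_0,\dots,n_{l-1}\ge d$ and $n_l,\dots,n_L\ge K$. Its *protected rank* is
$$\rho_l=\min\{n_{l-1},\ n_l,\ n_{l-1}+n_l-d-K\}.$$

**Assumption 4.3.** Hidden layers of width exactly $d+K-1$, if there are any, are monotone.

**Theorem 4.4.** *Under Assumption 4.3, let $\theta$ be a continuous learner with $\operatorname{err}(\theta(M),M)<1$ whenever $\|M\|=1$. Then there are an admissible layer $l$ and a task $M\in\mathcal T$ with $\operatorname{rank}W_l(M)\le\rho_l$.*

If $d=K=n$ and the hidden width is $n+k<2n$, a single layer thus loses at least $n-k$ singular values. For $k=0$ that layer is the zero matrix.

Assumption 4.3 cannot be dropped. For $d=K=1$ and $v=\pm1$, the width-one network $\frac12(v+M)^2-\frac12(1+M^2)$ equals $Mv$, and its weights are nonzero constants.

## 5 Matching Constructions

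In this section the activations are all ReLU or all the identity.

**Theorem 5.1.** *Let all hidden widths equal $h\ge\min(d,K)$, and let $m=d+K-r\ge1$. For every $N\ge1$ and $\varepsilon>0$, some learner with $N$ branches has error at most $\varepsilon$ and satisfies $\operatorname{def}(\theta(M))\le\lfloor m/N\rfloor$ on every task.*

*If also $h\ge\max(d,K)$, $c>1$ and $L\ge L_0(d,K,h,N,\varepsilon,c)$, the learner can be chosen so that, on every task, at most $\lfloor m/N\rfloor$ singular values in the whole network lie outside $[1/c,c]$.*

**Theorem 5.2.** *For any widths and any admissible layer $l$, there is a continuous learner with error zero such that, on every task, $W_l$ has norm at most $1$ and at least $\rho_l$ singular values equal to $1$, and all singular values of the other layers equal $1$.*

Theorems 4.4 and 5.2 characterize the possible rank guarantees for these networks. Given integers $k_l\le\min(n_{l-1},n_l)$, a continuous learner with error below one can keep $\operatorname{rank}W_l\ge k_l$ for all layers and tasks if and only if $k_l\le\rho_l$ for some admissible $l$.

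## 6 Consequences for SingularClip

### 6.1 Clipping at the End of Training

An exact clip returns full-rank matrices. When $m\ge1$, Theorem 4.1 shows that an algorithm ending with one needs at least $m+1$ branches to have error below one. Under the conditions of the second part of Theorem 5.1, $m+1$ branches suffice for a learner whose outputs are all fixed points of SingularClip.

For example, the MNIST architecture of Kastner et al. has widths $(784,256,10)$. On our tasks, a full-rank learner for it with error below one needs at least eleven branches. A continuous learner with error below one has $\operatorname{rank}W_1\le246$ on some task.

### 6.2 Clipping at Task Boundaries

A *continuous training rule* on a set of tasks is a family $\theta_t(M)$, jointly continuous in $(t,M)$, whose initial state $\theta_0$ does not depend on $M$. A clip applied before the task is revealed only changes $\theta_0$.

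**Corollary 6.1.** *Under Assumption 4.3, suppose a continuous training rule on $\{\|M\|=1\}$ has $\operatorname{err}(\theta_T(M),M)<1$ for all these tasks. Then, on one of them and at some time $t\le T$, an admissible layer $l$ has rank at most $\rho_l$.*

Discrete iterates that are continuous in $M$ are covered by linear interpolation. If each step moves each matrix by at most $\eta$ in norm, some iterate has $\sigma_{\rho_l+1}(W_l)\le\eta/2$.

Some loss of rank is forced even when all teachers are perfectly conditioned.

**Proposition 6.2.** *Let $d=K=n\ge2$ and $r<2n$. Suppose a continuous training rule on the reflections $Q=I-2uu^\top$, $|u|=1$, has $\operatorname{err}(\theta_T(Q),Q)<1$ for all of them. Then $\operatorname{def}(\theta_t(Q))\ge1$ for some $Q$ and some $t\le T$.*

### 6.3 Adaptation Time

Finally, consider the model of Kastner et al. It is a two-layer linear softmax classifier with $\|W_1\|_F=\|W_2\|_F=1$, trained on population cross-entropy. The inputs have a finite, positive definite second moment matrix.

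**Corollary 6.3.** *Take $K+1$ classes and hidden width $K<d$. There are a compact family of realizable teachers and a constant $\eta>0$ with the following property. For every initial state, and every continuous training rule that respects the norm constraints and never increases the loss, some teacher in the family has excess loss at least $\eta$ at all times.*

Projected gradient flow is one such rule. At this width, no optimizer in this class has a finite worst-case adaptation time, whatever the initial condition numbers.

## 7 Related Work

Bartlett et al. (2018) and Arora et al. (2019) give targets on which deep linear networks fail from special initializations. Trager et al. (2020) study the connected components of the set of factorizations of a matrix, and lift paths of products to paths of factors. Fan (2026, Theorem B.3) uses the null direction created by a determinant sign change to bound the changes that adaptation requires. Nurisso et al. (2024) find disconnected invariant sets for shallow ReLU training. These arguments concern one target or one path. Ours treats all targets together, which forces many singular values to vanish at once.

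Continuous parameter selection was combined with the Borsuk–Ulam theorem by DeVore et al. (1989). Yarotsky (2024) uses the continuity of gradient flow in the target to find unlearnable targets for underparameterized models. Hanin and Sellke (2017) and Ren and Lim (2026) study what narrow networks can represent. In the networks of Theorem 5.1 every task is representable, and depth makes the number of parameters arbitrarily large.

Bounding branches by cup products is the method of Schwarz (1966), applied to algorithms by Smale (1987). Theorem 5.2 uses the dilation of Halmos (1950). Our contribution is the invariant carried through the network, its behavior under changes of rank, and the resulting exact bounds.

## 8 Conclusion

Below width $d+K$, a feedforward learner that fits all linear tasks must give up either continuity or singular values, and we found the exact trade-off. The bounds do not say how likely a bad task is, and they require accuracy over the input sphere. They are therefore consistent with the empirical success of SingularClip. Skip connections and average-case bounds remain open.

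# Appendices

- Appendix A builds the invariant.
- Appendix B proves the lower bounds.
- Appendix C gives the constructions.
- Appendix D proves the results of Section 6.

## A The Invariant

Cohomology is singular, with coefficients in $\mathbb F_2$. Let $\xi$ be a real vector bundle of rank $n$ over a metrizable space $\Omega$. Let $x$ be a section with no zeros on $R\subset\Omega$. Pulling back the Thom class by $x$ gives the relative Euler class $e(x)\in H^n(\Omega,R)$. We use these standard properties of Thom classes (Milnor and Stasheff, §§8–10).

- **(E1)** The class $e(x)$ is natural under pullback. It is unchanged by bundle isomorphisms and by homotopies with no zeros on $R$. In particular, $e(x)=e(y)$ if $\langle x,y\rangle>0$ on $R$. It is zero if $x$ has no zeros at all.
- **(E2)** Its image in $H^n(\Omega)$ is the Stiefel–Whitney class $w_n(\xi)$.
- **(E3)** If $y$ is any section of a bundle $\xi'$ of rank $n'$, then $e(x\oplus y)=e(x)\,w_{n'}(\xi')$.

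Let $P=\mathbb{RP}^{d-1}$, with tautological line bundle $\gamma$ and $s=w_1(\gamma)$. Then $H^*(P)=\mathbb F_2[s]/(s^d)$. A continuous map $x:X\times S^{d-1}\to\mathbb R^n$ that is odd in its second argument is a section of $\gamma\otimes\mathbb R^n$ over $X\times P$. By (E3), appending a coordinate multiplies $e(x)$ by $s$.

### A.1 One Step of the Network

**Lemma A.1.** *Let $X$ be metrizable and $R\subset X\times P$.*

1. *Let $z:X\times S^{d-1}\to\mathbb R^n$ be continuous, and let the parameters of $\varphi$ vary continuously over $X$. Put $x=z(v)-z(-v)$ and $x'=\varphi(z(v))-\varphi(z(-v))$, and suppose $x'\neq0$ on $R$. Then $e(x')=e(x)$ if $\varphi$ is monotone, and $s\,e(x')=s\,e(x)$ if $\varphi$ is coordinatewise.*
2. *Let $W:X\to\mathbb R^{n\times n}$ be continuous with constant rank. If $x$ is a section with $Wx\ne0$ on $R$, then $e(Wx)=e(x)$.*

*Proof.* (1) In the monotone case $\langle x,x'\rangle>0$ on $R$, so (E1) applies.

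In the coordinatewise case, apply $\varphi$ one coordinate at a time. Every intermediate difference is nonzero on $R$, because equal states remain equal. Up to the order of coordinates, consecutive differences have the form $(y,a)$ and $(y,a')$, with $a,a'$ scalar. By (E3),
$$s\,e(y,a)=e(y,a,a')=s\,e(y,a').$$

(2) Let $j$ be the rank. Consider the bundles $A=\ker W$ and $B=(\operatorname{im}W)^\perp$ over $X$. The map $W$ identifies $A^\perp$ with $B^\perp$. The Whitney formula therefore gives $w(A)=w(A^\perp)^{-1}=w(B)$, and hence
$$w_{n-j}(\gamma\otimes A)=\sum_iw_i(A)s^{n-j-i}=w_{n-j}(\gamma\otimes B).$$
Let $y$ be the component of $x$ in $A^\perp$. It is nonzero on $R$. By (E1) and (E3),
$$e(x)=e(y)\,w_{n-j}(\gamma\otimes A),\qquad e(Wx)=e(y)\,w_{n-j}(\gamma\otimes B).\qquad\blacksquare$$

### A.2 A Covering Bound

For the rest of Appendix A and in Appendix B, let $E=\mathbb R^{K\times d}$ and
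$$R=\{(Z,[v])\in E\times P:|Zv|>2\},\qquad \bar R=\{(Z,[v]):|Zv|\ge2\},$$
where $v$ is a unit vector. Let $\tau\in H^K(E\times P,R)$ be the class of the section $Zv$.

Restricting $Z$ to the line $[v]$ maps $E\times P$ onto the total space of $\operatorname{Hom}(\gamma,\mathbb R^K)$. This map is a vector bundle projection, and $R$ is the preimage of the complement of a closed disc bundle. The Thom isomorphism gives
$$H^n(E\times P,R)=\begin{cases}\{0,\Delta_n\}\ \text{ with }\Delta_n:=\tau s^{n-K}\ne0,&K\le n<d+K,\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$
We say that an identity holds *over* $X\subset E$ if it holds in $H^*(X\times P,R\cap(X\times P))$.

**Lemma A.2.** *Let $K\le n<d+K$. Every cover of $E$ by open sets over which $\Delta_n$ vanishes has at least $d+K-n+1$ members.*

*Proof.* Put $k=d+K-n$, so $1\le k\le d$. Let $F$ be the manifold of $k$-tuples of mutually orthogonal lines $[v_1],\dots,[v_k]$ in $\mathbb R^d$. The $i$-th line defines a map $E\times F\to E\times P$. Denote the pullbacks along it by $\gamma_i,s_i,\tau_i,R_i$, and consider
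$$\prod_{i=1}^k\tau_is_i^{\,n-K}=(\tau_1\cdots\tau_k)(s_1\cdots s_k)^{d-k}\in H^*\Big(E\times F,\bigcup_iR_i\Big).\tag{2}$$

This class is nonzero. Since the lines are orthogonal, restricting $Z$ to them is a vector bundle projection from $E\times F$ onto $\bigoplus_i\operatorname{Hom}(\gamma_i,\mathbb R^K)$. The set $\bigcup_iR_i$ is the preimage of the complement of a bundle of products of closed discs, and $\tau_1\cdots\tau_k$ is the pulled-back Thom class. Multiplication by it is thus injective on $H^*(F)$.

The space $F$ is a tower of projective bundles with fibres $\mathbb{RP}^{d-1},\dots,\mathbb{RP}^{d-k}$. By the Leray–Hirsch theorem (Hatcher, Theorem 4D.1), the monomials $\prod_is_i^{a_i}$ with $0\le a_i\le d-i$ form a basis of $H^*(F)$. One of them is $(s_1\cdots s_k)^{d-k}$.

Now suppose $k$ open sets $X_1,\dots,X_k$, possibly empty, cover $E$, and $\Delta_n$ vanishes over each. By excision and the exact sequence of a triple, the $i$-th factor in (2) lifts to $H^*(E\times F,R_i\cup(X_i\times F))$. These $k$ open subsets cover $E\times F$. So the product of the lifts lies in $H^*(E\times F,E\times F)=0$, and (2) is zero, a contradiction. ∎

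The next lemma lets us apply this bound to sets of constant rank, which need not be open.

**Lemma A.3.** *Let $X\subset E$ be open and $W:X\to\mathbb R^{n\times n}$ continuous. Let $x$ be a section with $Wx\ne0$ on $\bar R\cap(X\times P)$. For each $j$, the set $\{\operatorname{rank}W=j\}$ has an open neighborhood in $X$ over which $e(Wx)=e(x)$.*

*Proof.* Use the conventions $\sigma_0=\infty$ and $\sigma_{n+1}=0$. Take the set of $Z\in X$ such that $\sigma_j(W)>\sigma_{j+1}(W)$ and
$$\sigma_{j+1}(W)\,|x(Z,v)|<|Wx(Z,v)|\quad\text{for all unit }v\text{ with }|Zv|\ge2.$$
This set contains every point of rank $j$, and it is open because the sphere is compact. On it, the best rank-$j$ approximation $W'$ of $W$ is continuous and has rank exactly $j$. Also $|Wx-W'x|<|Wx|$ on $R$. By (E1) and Lemma A.1(2), $e(Wx)=e(W'x)=e(x)$. ∎

### A.3 The Input and Output Classes

Fix $0<\varepsilon<1$. Let $\theta$ be continuous on a relatively open set $U\subset\mathcal T$, and suppose that
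$$\langle f_{\theta(M)}(v)-f_{\theta(M)}(-v),Mv\rangle>0\quad\text{whenever }M\in U,\ |v|=1,\ |Mv|>\varepsilon.\tag{3}$$
Let $\psi:E\to\mathcal T$ be the continuous map that clips singular values from above at $1$. Choose $\delta>0$ with $(1-\delta)/(1+\delta)>\varepsilon$. For $Z\in E$ and a unit vector $v$, set
$$a=\big((Z^\top Z)^{1/2}-I\big)_+v,\qquad \hat v=\frac{a+\delta v}{|a+\delta v|}.$$
The denominator is positive, and $\hat v$ is continuous in $(Z,v)$ and odd in $v$.

Run the network with parameters $\theta(\psi(Z))$ on $\hat v$ and on $-\hat v$, and subtract the two states at every stage. This defines the *difference sections* over $X=\psi^{-1}(U)$. An affine layer sends a difference section $x$ to $W_lx$.

**Lemma A.4.** *All difference sections are nonzero on $\bar R\cap(X\times P)$. Over $X$, the input section has class $0$ and the output section has class $\tau$.*

*Proof.* On $\bar R$ we have $|a|\ge|Zv|-1\ge1$. The vector $a$ lies in the span of the right singular vectors of $Z$ with singular value above $1$, where $\psi(Z)$ is an isometry. Hence
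$$|\psi(Z)\hat v|\ge\frac{|a|-\delta}{|a|+\delta}>\varepsilon .$$
By (3), the output section $y$ satisfies $\langle y,\psi(Z)\hat v\rangle>0$ on $\bar R$. So $y$ is nonzero there, and therefore so is every earlier difference.

In a right singular basis of $Z$, we also have on $\bar R$
$$|a+\delta v|\,\langle\psi(Z)\hat v,Zv\rangle=\sum_i\min(\sigma_i,1)\big((\sigma_i-1)_++\delta\big)\sigma_iv_i^2>0 .$$
Two applications of (E1) give $e(y)=\tau$. The input section $2\hat v$ has no zeros, so its class is $0$. ∎

## B Proofs of the Lower Bounds

We first replace arbitrary branches by open ones.

**Lemma B.1.** *Let $O$ be an open set of pairs $(M,\theta)$. Every continuous map $\theta$ on a set $A\subset\mathcal T$ with graph in $O$ can be replaced by a continuous map on a relatively open set $U\supset A$ with graph in $O$.*

*Proof.* For $a\in A$, choose a ball $B_a$ around $\theta(a)$ and a radius $\delta_a>0$ such that:

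- $U_a\times B_a\subset O$, where $U_a=\{M\in\mathcal T:\|M-a\|<\delta_a\}$;
- $\theta(a')\in B_a$ for all $a'\in A$ with $\|a'-a\|<2\delta_a$.

Let $(\lambda_a)$ be a locally finite partition of unity on $U=\bigcup_aU_a$ subordinate to this cover. Set $\tilde\theta=\sum_a\lambda_a\theta(a)$. Given $M\in U$, take the index $a$ with the largest $\delta_a$ among those with $\lambda_a(M)>0$. All these indices are within distance less than $2\delta_a$ of $a$. By convexity $\tilde\theta(M)\in B_a$, so $(M,\tilde\theta(M))\in O$. ∎

**Proof of Theorem 4.1.** Let $D=\max_M\operatorname{def}(\theta(M))$, and choose $\varepsilon<1$ larger than the learner's error. The conditions $\operatorname{err}<\varepsilon$ and $\operatorname{def}\le D$ are open. By Lemma B.1, we can cover $\mathcal T$ by $N$ open sets, each carrying continuous parameters that satisfy both. On each set, the inner product in (3) is at least $2|Mv|(|Mv|-\varepsilon)$, so (3) holds.

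Fix one such set $U$ and let $X=\psi^{-1}(U)$. Pad all difference sections with zeros to dimension $r$, and all weight matrices to size $r\times r$. By Lemma A.4, the input class is $0$ and the output class is $\Delta_r$. By Lemma A.1(1), activations preserve the padded class. This uses the definition of $r$, which ensures that non-monotone layers are padded at least once.

For a rank profile $\mathbf j=(j_1,\dots,j_L)$, let $S_{\mathbf j}\subset X$ be the set where $\operatorname{rank}W_l=j_l$ for all $l$. Apply Lemma A.3 to each layer and intersect the neighborhoods. This gives an open set $X_{\mathbf j}\supset S_{\mathbf j}$ over which every step preserves the class. Hence $\Delta_r=0$ over $X_{\mathbf j}$.

We now merge the profiles with the same total rank. Ranks can only drop in a limit. So if $\mathbf j\neq\mathbf j'$ have the same sum, every point of $S_{\mathbf j}$ is at positive distance from $S_{\mathbf j'}$. Shrink $X_{\mathbf j}$ to those of its points that are strictly closer to $S_{\mathbf j}$ than to every such $S_{\mathbf j'}$. For a given sum, the resulting open sets are disjoint and still contain the sets $S_{\mathbf j}$. Thus $\Delta_r$ vanishes over their union.

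The total rank takes at most $D+1$ values. Doing this for all $N$ sets covers $E$ by at most $N(D+1)$ open sets over which $\Delta_r$ vanishes. Lemma A.2 gives $N(D+1)\ge m+1$, which is equivalent to $D\ge\lfloor m/N\rfloor$. ∎

**Proof of Theorem 4.4.** The inner product in (3) is positive when $|Mv|=1$. By compactness, (3) holds on $U=\mathcal T$ for some $\varepsilon<1$. So the difference sections are defined over all of $E$.

Call an index $j\in\{0,\dots,L\}$ *wide* if $n_j\ge d+K$. At a hidden index that is not wide, the sections before and after the activation have the same class. For a monotone layer this is Lemma A.1(1). Otherwise $n_j\le d+K-2$, and we also use that multiplication by $s$ is injective in degree $n_j$, by (1).

Give each index that is not wide the label $0$ if its class is zero, and the label $1$ otherwise. Then:

- Index $0$ has label $0$ and index $L$ has label $1$, by Lemma A.4.
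- Label $1$ implies $n_j\ge K$, by (1).
- Label $0$ implies $n_j\ge d$, because (E2) gives $s^{n_j}=0$.

In particular, all widths are at least $\min(d,K)$. If $d\ge K$, let $l$ be the first index without label $0$. If $d<K$, let $l-1$ be the last index without label $1$. In both cases layer $l$ is admissible.

If $l-1$ or $l$ is wide, then $\rho_l=\min(n_{l-1},n_l)$ and there is nothing to prove. Otherwise their labels are $0$ and $1$, respectively. Pad to dimension $n=\max(n_{l-1},n_l)$, which satisfies $K\le n<d+K$. The incoming section $x$ then has $e(x)=0$ and $e(W_lx)=\Delta_n$.

By Lemma A.3, $\Delta_n$ vanishes over a neighborhood of each set where $W_l$ has a given rank. By Lemma A.2, $W_l$ takes at least $d+K-n+1$ different ranks. The smallest is at most
$$\min(n_{l-1},n_l)-(d+K-n)=n_{l-1}+n_l-d-K=\rho_l.\qquad\blacksquare$$

## C Proofs for the Constructions

It suffices to construct linear networks with bounded weights. Suppose all partial products $W_l\cdots W_1$ have norm at most $\beta$. Set
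$$b_1=\beta\mathbf 1,\qquad b_l=\beta\mathbf 1-\beta W_l\mathbf 1\quad(1<l<L),\qquad b_L=-\beta W_L\mathbf 1 .$$
For $|v|\le1$, the hidden preactivations of the ReLU network are $W_l\cdots W_1v+\beta\mathbf 1\ge0$, and its output is $W_L\cdots W_1v$.

A *rectangular identity* has ones on its main diagonal and zeros elsewhere. If layer $l$ is admissible and all other layers are rectangular identities, the product of the weights is the top-left $K\times d$ corner of $W_l$.

**Proof of Theorem 5.1.** Assume $\varepsilon\le1$ and put $D=\lfloor m/N\rfloor$. Since $r\ge\max(d,K)$, we have $m\le\min(d,K)$. Split $M$ into blocks with $M_{11}$ of size $m\times m$. Choose distinct $t_1,\dots,t_N\in[0,\varepsilon]$ and define the $r\times r$ matrices
$$H_i(M)=\begin{pmatrix}M_{11}+t_iI_m&M_{12}&0\\ M_{21}&M_{22}&I_{K-m}\\ 0&I_{d-m}&0\end{pmatrix}.$$
Then $\|H_i\|\le3$, the top-left $K\times d$ corner of $H_i$ is within $\varepsilon$ of $M$, and
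$$\dim\ker H_i=\dim\ker(M_{11}+t_iI).$$
Eigenspaces for distinct eigenvalues are independent, so these $N$ dimensions sum to at most $m$. One of them is therefore at most $D$.

If $D<r$, compactness gives
$$\eta:=\min_{M\in\mathcal T}\max_i\sigma_{r-D}(H_i(M))>0 .$$
On task $M$, let $H=H_i(M)$ for the first $i$ with $\sigma_{r-D}(H_i(M))\ge\eta$. If $D=r$, take $H=H_1(M)$ and $\eta=1$. In either case $H$ has $N$ branches, and at most $D$ of its singular values are below $\eta$.

Let $l=1$ if $d\ge K$, and $l=L$ otherwise. This layer is admissible, and one of its dimensions is $r$. Let $W_l$ be the top-left $n_l\times n_{l-1}$ corner of $H$, and let the other layers be rectangular identities. Deleting columns does not enlarge the kernel, and deleting rows does not enlarge the left kernel. Hence $\operatorname{def}\le D$.

For the second claim, $h=r$. Take $L\ge4$, and obtain $G$ from $(H^\top H)^{1/2}$ by raising every eigenvalue below $\eta$ to $\eta$. Let $W_1$ and $W_L$ be rectangular identities, and set
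$$W_2=\dots=W_{L-2}=G^{1/(L-3)},\qquad W_{L-1}=HG^{-1}.$$
These matrices are continuous in $H$, and their product is $H$. All but at most $D$ singular values of $HG^{-1}$ equal $1$. The spectrum of $G$ lies in $[\eta,3]$, so that of $G^{1/(L-3)}$ lies in $[1/c,c]$ for all large $L$. ∎

**Proof of Theorem 5.2.** Halmos's dilation
$$\begin{pmatrix}M&(I-MM^\top)^{1/2}\\ (I-M^\top M)^{1/2}&-M^\top\end{pmatrix}$$
is orthogonal and continuous on $\mathcal T$. Extend it by an identity block to size $n=\max(n_{l-1},n_l,d+K)$. Let $W_l$ be its top-left $n_l\times n_{l-1}$ corner, and let the other layers be rectangular identities. The product of the weights is $M$.

Clearly $\|W_l\|\le1$. Moreover, $W_l$ is an isometry on the subspace of $\mathbb R^{n_{l-1}}$ annihilated by the $n-n_l$ deleted rows. That subspace has dimension at least $n_{l-1}+n_l-n=\rho_l$. ∎

## D Proofs of the Consequences

**Proof of Corollary 6.1.** Define $\theta(M)=\theta_{T\|M\|}(M/\|M\|)$ for $M\ne0$, and $\theta(0)=\theta_0$. This learner is continuous, including at $0$, because the sphere of tasks is compact. Apply Theorem 4.4. ∎

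**Proof of Proposition 6.2.** The reflections form a copy $Y$ of $\mathbb{RP}^{n-1}$. The training rule is a continuous map on the cone $C=([0,T]\times Y)/(\{0\}\times Y)$. Identify $Y$ with $\{T\}\times Y$ and take $R=Y\times P$.

Form difference sections over $C\times P$ using the inputs $\pm v$. On $R$, the output section has positive inner product with $Qv$. Its class is therefore $\tau'=e(tQv)$, and all earlier sections are nonzero on $R$. The input class is zero. If all layers always had full rank, Lemma A.1, after padding to dimension $r$, would give $\tau's^{r-n}=0$.

By the Künneth formula, $\tau'=\sum_{i=0}^{n-1}\alpha_is^i$ with $\alpha_i\in H^{n-i}(C,Y)$. Fix a unit vector $v$. Under the isomorphism $H^n(C,Y)\cong H^{n-1}(Y)$, the class $\alpha_0$ is the pullback of the generator of $H^{n-1}(S^{n-1})$ by
$$[u]\mapsto v-2\langle u,v\rangle u .$$
The point $-v$ has the single preimage $[v]$, and the derivative there is invertible. So this map has degree one modulo two, and $\alpha_0\neq0$. Since $0\le r-n<n$, the class $\tau's^{r-n}$ has the nonzero component $\alpha_0s^{r-n}$. This is a contradiction. ∎

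**Proof of Corollary 6.3.** Let $\Pi\in\mathbb R^{K\times(K+1)}$ have orthonormal rows orthogonal to $\mathbf 1$. Use the teachers with logit matrices $\Pi^\top M/K$, where $M\in\mathbb R^{K\times d}$ and $\|M\|=1$.

Each teacher is realizable. Write a thin singular value decomposition $M/K=USV^\top$, and let $\nu=\operatorname{tr}S\in(0,1]$. Take
$$W_1=\nu^{-1/2}S^{1/2}V^\top,\qquad W_2=\nu^{1/2}\Pi^\top US^{1/2}+\mathbf 1a^\top,\qquad (K+1)|a|^2=1-\nu^2 .$$
Both Frobenius norms equal $1$, and the term $\mathbf 1a^\top$ does not affect the softmax.

For general weights, the excess loss is a continuous function of $M$ and $A=K\,\Pi W_2W_1$. It is convex in $A$. It vanishes only at $A=M$, because the second moment matrix is positive definite. By compactness it is at least some $\eta>0$ when $\|A-M\|=1$. By convexity the same bound holds whenever $\|A-M\|\ge1$.

Apply Corollary 6.1 to the network with layers $W_1$ and $K\,\Pi W_2$. Its only admissible layer is the first, and $\rho_1=0$. Since $W_1$ never vanishes, for every $T$ some teacher has $\|A-M\|\ge1$ at time $T$. So the set of teachers with excess loss at least $\eta$ at time $T$ is nonempty and compact. These sets decrease with $T$, because the loss never increases. Their intersection is therefore nonempty. ∎
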